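\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\def\no{\nonumber}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\begin{document}
\title{Sharp Limits on Feedback Control of First-Order Hyperbolic PDEs with Final State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xue, Xu, Zhang and Hu treated a linear-quadratic (LQ) problem for a scalar transport equation with prescribed final state by one affine feedback law of bounded gain that serves all initial states. They assume that the horizon $T$ exceeds twice the transit time $l/c$. This paper determines how short the horizon of such a law can be, for reachable targets and possibly nonlocal gains. If the gain is time-invariant, norm-continuous or, more generally, Bochner integrable in the operator norm, the least horizon is $l/c$. For a fully actuated one-dimensional system with a singular boundary matrix, it is the sum of the transit times divided by the corank of that matrix. Bounded gains that are only strongly continuous break both bounds and work on every horizon. For the scalar equation, the price of $T<l/c$ is found exactly. The least time integral of the loop gain is $\pi$, and the infimal worst-case excess over the optimal cost is an explicit positive number, which jumps to zero at $T=l/c$.
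\end{abstract}

\begin{IEEEkeywords}
Hyperbolic partial differential equations, final state constraints, bounded feedback, minimal time, regret.
\end{IEEEkeywords}

\section{Introduction}
First-order hyperbolic partial differential equations (PDEs) describe transport in open channels, pipelines, heat exchangers and road networks \cite{BC}. Unlike linear ordinary differential equations, they can forget their initial state in finite time, because the state leaves the domain through the boundary.

Two lines of research on these systems meet in this paper. The first is linear-quadratic (LQ) control, for which Riccati-based designs are given in \cite{AFFW,HJZ}. The second concerns the time needed to reach a given state. For boundary inputs, minimal control times and feedback laws that settle in finite time were obtained in \cite{CN,CHOS,HO22}; see the survey \cite{survey}. For internal inputs acting on all components, \cite{HOint} found the minimal time of open-loop exact controllability. In \cite{Zhang}, a periodic transport equation was stabilized in finite time through a scalar internal input and unbounded feedback operators. Evolutions that vanish in finite time were studied in \cite{CMP}, and their stability under small perturbations in \cite{KL}.

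The closest work is that of Xue, Xu, Zhang and Hu \cite{XXZH}, who minimize a quadratic cost for $x_t-cx_z=ax+bu$ on $(0,l)$ with the state prescribed at a time $T>2l/c$. Their controller has a bounded gain, and neither the gain nor the feedforward term depends on the initial state. No finite-dimensional plant admits such a controller, since its closed-loop transition matrix is invertible. This raises the question of how far $2l/c$ can be lowered. Controllability gives no obstruction, since open-loop inputs reach zero on every horizon. Neither does finite propagation speed, since a nonlocal gain couples distant points instantly. To our knowledge, the question has not been answered, even for time-invariant gains.

The contributions are the following, where targets are assumed reachable and a gain is called \emph{regular} if it is Bochner integrable in the operator norm.
1) For the equation of \cite{XXZH}, the least horizon with a regular gain is $l/c$. Before that time, no regular gain contracts the state more, in the worst case, than proportional damping of the same norm.
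2) For the same equation, an explicit bounded and strongly continuous gain $K$ works on any horizon $T<l/c$. The least possible value of $|b|\int_0^T\|K(t)\|dt$ is $\pi$.
3) For that equation and $T<l/c$, the infimal worst-case excess over the optimal LQ cost is computed and shown to be positive. For $T\ge l/c$ it is zero.
4) For fully actuated systems with transit times $\tau_i$ and a singular boundary matrix $Q$, the least horizon on which a regular gain brings all states to zero is $\sum_i\tau_i/\dim\ker Q$. It is attained by a time-invariant gain, and the lower bound does not need full actuation.

Several ideas are borrowed. The passage to the whole line is that of scattering theory \cite{LP}. The dimension count behind 1) follows the method of the density theorems in \cite{Landau,RS}. The angle estimate behind 2) is classical and yields the same constant $\pi$ in Floquet theory and for the Magnus series \cite{Schaffer,MN}. In \cite{HO22}, the boundary matrix is simplified by triangular nonlocal changes of unknown; those in 4) are of the same kind but need not be triangular. Physical analogues of 4) and 2) are the invariance of the mean dwell time of scattered waves \cite{Pierrat} and the use of time modulation to evade the delay--bandwidth limit \cite{YF}.

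Section \ref{sec2} formulates the problems and Section \ref{sec3} gives the answers. Examples follow in Section \ref{sec4} and conclusions in Section \ref{sec5}. The theorems are proved in the appendices.

\textbf{Notations.}
Spaces are real unless stated otherwise, and $H=L^2(0,l)$. The symbol $\|\cdot\|$ is an $L^2$ norm or the induced operator norm. For a given integer $d\ge1$, let $\cH=L^2(\R)^d$. For an interval $I$, $\cH(I)$ is the subspace of functions that vanish outside $I$, and $P_I$ is the orthogonal projection onto it. Translations are written $(W(h)f)(\xi)=f(\xi-h)$, and $\mathrm{Id}$ is the identity.

\section{Problem Statement}\label{sec2}
The plant of \cite{XXZH} is
\begin{align}\label{sys}
\left\{\aligned
&x_t(z,t)-cx_z(z,t)=ax(z,t)+bu(z,t),\\
&x(z,0)=\varphi(z),\quad x(l,t)=\phi(t),
\endaligned\right.
\end{align}
on $(0,l)\times(0,T)$. Here $a\in\R$, $b\ne0$, $c>0$, $\varphi\in H$ and $\phi\in L^2(0,T)$. Solutions are mild solutions in $C([0,T];H)$ or, equivalently, solutions along the characteristics. The cost and the constraint are
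\begin{align}
&J=\frac12\int_0^T\!\!\int_0^l(qx^2+ru^2)dzdt+\frac12\int_0^lp\,x^2(z,T)dz,\label{cost}\\
&x(\cdot,T)=\eta,\label{con}
\end{align}
with constants $q\ge0$, $r>0$ and a bounded function $p\ge0$.

Throughout, $\eta$ is assumed \emph{reachable}: some square integrable input achieves (\ref{con}) from $\varphi=0$. This holds, for example, if $\phi=0$ and $\eta=0$. The target can then be reached from every $\varphi$. Indeed, if $\bar x$ is the free solution from $\varphi$ with zero inflow, it suffices to add the pair $x=(1-t/T)\bar x$, $u=-\bar x/(bT)$. By strict convexity and coercivity in $u$, there is a unique optimal input under (\ref{con}). Its cost is denoted by $J^*(\varphi)$.

A \emph{gain} is a strongly measurable family $K(t)$, $0\le t\le T$, of bounded linear operators on the state space such that $\int_0^T\|K(t)\|dt<\infty$. It is \emph{bounded} if $\sup_t\|K(t)\|<\infty$, and \emph{regular} if it is Bochner integrable in the operator norm. Time-invariant and piecewise norm-continuous gains are regular. We use regularity only through the continuity of translations in $L^1$:
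\begin{align}\label{reg}
\lim_{h\to0}\int_\R\|K(t-h)-K(t)\|dt=0,
\end{align}
where $K$ is extended by zero.

For a gain $K$ and $v\in L^1(0,T;H)$, the law
\begin{align}\label{law}
u(\cdot,t)=K(t)x(\cdot,t)+v(t)
\end{align}
gives a well-posed closed loop, by Picard iteration. The law is \emph{feasible} if (\ref{con}) holds for every $\varphi\in H$. Its \emph{regret} is
\begin{align}\label{regret}
R(K,v)=\sup_{\varphi\in H}\frac{J(\varphi;K,v)-J^*(\varphi)}{1+\|\varphi\|^2},
\end{align}
where the closed-loop cost $J(\varphi;K,v)$ may be infinite.

\begin{problem}\label{P1}
For system (\ref{sys}), find the horizons on which a feasible law exists, the least size of its gain, and the infimum $R^*(T)$ of (\ref{regret}) over feasible laws.
\end{problem}

\begin{remark}
The controller $u=-\frac br(gx+\psi)$ of \cite{XXZH} has the form (\ref{law}), and its gain is regular because $g(z,t)$ is continuous. The compatible $C^1$ initial states used there are dense in $H$, so restricting feasibility to them changes nothing.
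\end{remark}

We also consider the system
\begin{align}\label{vec}
\left\{\aligned
&x_t-\Lambda(z)x_z=Ax+Bu,\\
&x(\cdot,0)=\varphi\in H^n,\quad x_{\rm in}(t)=Qx_{\rm out}(t).
\endaligned\right.
\end{align}
Here $\Lambda={\rm diag}(c_1,\dots,c_n)$, the speeds $c_i\in C^1[0,l]$ never vanish, and $Q\in\R^{n\times n}$. The operators $A$ and $B$ are bounded on $H^n$; they may be multiplications by bounded matrix functions. The $i$th entries of $x_{\rm in}$ and $x_{\rm out}$ are $x_i(l,t)$ and $x_i(0,t)$ if $c_i>0$, and the reverse if $c_i<0$. For well-posedness, see \cite[Appendix A]{BC}.

For both (\ref{sys}) and (\ref{vec}), $U_K(T)$ denotes the map $\varphi\mapsto x(\cdot,T)$ under $u=K(t)x$, with $\phi=0$ in (\ref{sys}).

\begin{problem}\label{P2}
For system (\ref{vec}), find the horizons on which some gain gives $U_K(T)=0$.
\end{problem}

\section{Main Results}\label{sec3}
We first remove the boundary data and the target from the question of feasibility.

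\begin{lemma}\label{lem1}
For system (\ref{sys}), a gain $K$ belongs to a feasible law if and only if $U_K(T)=0$.
\end{lemma}
\textbf{Proof.}
Under (\ref{law}), $x(\cdot,T)$ is $U_K(T)\varphi$ plus a term independent of $\varphi$, which gives necessity. Conversely, let $(x^0,u^0)$ achieve (\ref{con}) from $\varphi=0$, and put $v=u^0-Kx^0$. Then $x(\cdot,T)=\eta+U_K(T)\varphi$.
\hfill$\Box$

Both plants will be reduced to the model
\begin{align}\label{model}
y_t=y_s+N(t)y,\quad y(\tau,t)=0,\quad 0<s<\tau,
\end{align}
where $N$ is a gain on $E=\cH(0,\tau)$. Let $\cU_N(t)$ map $y(\cdot,0)$ to $y(\cdot,t)$. For (\ref{sys}) with $\phi=0$ and $u=Kx$, take
\begin{align}\label{scale}
d=1,\quad\tau=l/c,\quad y(s,t)=\sqrt c\,e^{-at}x(cs,t).
\end{align}
A fixed unitary map then carries $bK(t)$ to $N(t)$ and $e^{-aT}U_K(T)$ to $\cU_N(T)$.

Label the characteristics of (\ref{model}) by $\xi=s+t$. In these coordinates the gain is
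\begin{align*}
\hat N(t)=W(t)N(t)P_{(0,\tau)}W(-t),
\end{align*}
an operator on $\cH$ with range in $\cH(t,t+\tau)$ and norm $\|N(t)\|$. Let $\Phi(t)f$ solve the ordinary differential equation $\dot F=\hat N(t)F$, $F(0)=f$, in $\cH$.

\begin{lemma}\label{lem2}
Let $\Phi=\Phi(T)$ and $\alpha=\int_0^T\|N(t)\|dt$.

(a) For $f\in E$, $\cU_N(t)f=P_{(0,\tau)}W(-t)\Phi(t)f$, and
\begin{align}\label{split}
\|\Phi f\|^2=\|P_{(0,T)}\Phi f\|^2+\|\cU_N(T)f\|^2.
\end{align}

(b) For $f\ne0$, $e^{-\alpha}\|f\|\le\|\Phi f\|\le e^\alpha\|f\|$, and the angle between $f$ and $\Phi f$ is at most $\alpha$. If every $N(t)$ is skew-adjoint, every $\Phi(t)$ is isometric.

(c) If $N$ is regular, $\|W(h)\Phi-\Phi W(h)\|\to0$ as $h\to0$.
\end{lemma}
\textbf{Proof.}
(a) The free semigroup of (\ref{model}) is $S(t)=P_{(0,\tau)}W(-t)|_E$. The integral equation for $\Phi(t)f$ shows that $y(t)=P_{(0,\tau)}W(-t)\Phi(t)f$ satisfies
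\begin{align*}
y(t)=S(t)f+\int_0^tS(t-\theta)N(\theta)y(\theta)d\theta,
\end{align*}
so $y$ is the mild solution. Moreover $\Phi f\in\cH(0,T+\tau)$ and $\|y(T)\|=\|P_{(T,T+\tau)}\Phi f\|$, which gives (\ref{split}).

(b) Let $F=\Phi(t)f$. The claims on norms follow from $\frac{d}{dt}\|F\|^2=2\langle\hat NF,F\rangle$. The derivative of $F/\|F\|$ is the component of $\dot F/\|F\|$ orthogonal to $F$, so its norm is at most $\|N(t)\|$. Hence $F/\|F\|$ traces a curve of length at most $\alpha$ on the unit sphere.

(c) Extend $N$ by zero, so that $\Phi$ is the propagator of $\hat N$ from $-\infty$ to $+\infty$. Put $N_h(t)=N(t-h)$. Since
\begin{align*}
W(h)\hat N(t)W(-h)=\widehat{N_h}(t+h),
\end{align*}
the corresponding propagator of $\widehat{N_h}$ is $W(h)\Phi W(-h)$. Variation of constants gives
\begin{align*}
\|W(h)\Phi W(-h)-\Phi\|\le e^{2\alpha}\int_\R\|N_h(t)-N(t)\|dt,
\end{align*}
and (\ref{reg}) applies.
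\hfill$\Box$

The function $P_{(0,T)}\Phi f$ is the outflow at $s=0$. Thus, by Lemma \ref{lem2}, a gain with $\cU_N(T)=0$ must encode an arbitrary function on an interval of length $\tau$, without loss, in a signal of duration $T$. The three lower bounds below all rest on this fact.

\begin{theorem}\label{Thm1}
For system (\ref{sys}) with $T<l/c$, every regular gain satisfies
\begin{align}\label{low}
\|U_K(T)\|\ge\exp\Big(aT-|b|\int_0^T\|K(t)\|dt\Big).
\end{align}
Equality holds if $bK(t)=-k(t)\mathrm{Id}$ with $k\ge0$. A feasible law with a regular gain exists if and only if $T\ge l/c$.
\end{theorem}
\textbf{Proof.} The proof is in Appendix A.\hfill$\Box$

Regularity cannot be replaced by strong continuity.

\begin{theorem}\label{Thm2}
For system (\ref{sys}) with $0<T<l/c$, the gain of every feasible law satisfies
\begin{align}\label{pi}
|b|\int_0^T\|K(t)\|dt\ge\pi.
\end{align}
Conversely, for each $M>\pi/T$ there is a feasible law whose gain is strongly continuous and skew-adjoint, gives equality in (\ref{pi}), and satisfies $|b|\|K(t)\|\le M$ for all $t$.
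\end{theorem}
\textbf{Proof.} The proof is in Appendix B.\hfill$\Box$

\begin{corollary}
For system (\ref{sys}) and $M>0$, the infimum of the horizons on which $U_K(T)=0$ for some gain with $|b|\|K(t)\|\le M$ is $\min\{l/c,\pi/M\}$.
\end{corollary}
\textbf{Proof.}
Use $K=0$ for $T\ge l/c$, and Lemma \ref{lem1} with Theorem \ref{Thm2} for $T<l/c$.
\hfill$\Box$

\begin{remark}
The gain in Theorem \ref{Thm2} makes two quarter turns. The first moves an empty interval from the inflow to the vicinity of the outflow. The second compresses into that interval everything that would otherwise remain at time $T$. The compression multiplies frequencies, which is what the proof of Theorem \ref{Thm1} rules out for regular gains.
\end{remark}

We now turn to the cost. Let $\mu=\sqrt{a^2+qb^2/r}$ and
\begin{align*}
\sigma(t)=\frac{\sinh\mu t}{\mu},\quad\kappa(t)=\cosh\mu t-a\sigma(t),
\end{align*}
with $\sigma(t)=t$ if $\mu=0$. Since $|a|\le\mu$, $\kappa$ is positive.

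\begin{theorem}\label{Thm3}
For problem (\ref{sys})--(\ref{con}),
\begin{align}\label{Rstar}
R^*(T)=\left\{\aligned
&\frac{r}{2b^2\sigma(T)\kappa(T)},&&0<T<l/c,\\
&0,&&T\ge l/c.
\endaligned\right.
\end{align}
The infimum is the same over bounded gains. For $T\ge l/c$, it is attained with the time-invariant gain that multiplies $x(z,t)$ by $-bq\,\sigma(z/c)/[r\kappa(z/c)]$.
\end{theorem}
\textbf{Proof.} The proof is in Appendix C.\hfill$\Box$

\begin{remark}
Hence a law (\ref{law}) that is optimal for all initial states exists exactly when $T\ge l/c$. For reachable targets, this is the best possible replacement for the condition $T>2l/c$ in \cite{XXZH}, whatever the regularity of the gain.
\end{remark}

For Problem \ref{P2}, define
\begin{align}\label{Tstar}
\tau_i=\int_0^l\frac{dz}{|c_i(z)|},\quad d=\dim\ker Q,\quad T_*=\frac1d\sum_{i=1}^n\tau_i,
\end{align}
with $T_*=\infty$ if $d=0$.

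\begin{theorem}\label{Thm4}
The following statements hold for system (\ref{vec}).

(a) If $T<T_*$, then $U_K(T)\ne0$ for every regular gain. If $d=0$, this holds for every gain.

(b) If $d\ge1$ and $B$ is invertible, there is a bounded time-invariant gain with $U_K(T)=0$ for all $T\ge T_*$.

(c) If $d\ge1$ and $B$ is invertible, then for every $T>0$ there is a bounded, strongly continuous gain with $U_K(T)=0$.
\end{theorem}
\textbf{Proof.} The proof is in Appendix D.\hfill$\Box$

\begin{remark}
For $Q=0$, $T_*$ is the mean of the transit times. The uncoupled and uncontrolled system needs their maximum.
\end{remark}

The lower bound extends to smooth nonlinear laws.

\begin{corollary}
In (\ref{vec}), let $u=\mathcal F(t,x)$, where $\mathcal F:[0,T]\times H^n\to H^n$ is continuous and has a Fr\'echet derivative $D_x\mathcal F$ that is bounded and jointly norm-continuous. If $T<T_*$, the map $\varphi\mapsto x(\cdot,T)$ is not constant on any nonempty open set.
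\end{corollary}
\textbf{Proof.}
Apply the implicit function theorem to the integral equation for $x$ in $C([0,T];H^n)$. It shows that $\varphi\mapsto x(\cdot,T)$ has derivative $U_K(T)$, where $K(t)=D_x\mathcal F(t,x(\cdot,t))$. This gain is norm-continuous, so the derivative is nonzero by Theorem \ref{Thm4}(a).
\hfill$\Box$

\section{Examples}\label{sec4}
The numbers in this section come from the formulas above; no simulation is involved.

First, take the parameters used in \cite{XXZH}:
\begin{align*}
a=1.8,\ b=1.3,\ c=0.5,\ l=1,\ q=2,\ r=3.
\end{align*}
The condition imposed there is $T>4$, and the sharp one is $T\ge2$. For $T<2$, a feasible law needs a gain that is not regular, with $\int_0^T\|K\|dt\ge\pi/1.3\approx2.42$. By (\ref{Rstar}), $R^*(0.5)\approx2.84$, $R^*(1)\approx0.690$ and $R^*(1.5)\approx0.099$. As $T$ increases to $2$, $R^*(T)$ tends to about $0.0125$, while $R^*(2)=0$.

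Second, consider (\ref{vec}) with $n=2$, $l=1$, $c_1=1$, $c_2=2$, $A=0$, $B=\mathrm{Id}$ and $Q=0$. The free system vanishes at time $1$, and $T_*=3/4$. This horizon is attained by
\begin{align*}
u_1(z,t)&=-\pi x_2(2z-\tfrac12,t),\quad\tfrac14<z<\tfrac34,\\
u_2(z,t)&=\pi x_1(\tfrac z2+\tfrac14,t),\quad0<z<1,
\end{align*}
with $u_1=0$ elsewhere. Indeed, the vector $(x_1(s+\frac14,t),x_2(2s,t))$, $0<s<\frac12$, travels with speed $1$ and rotates with angular speed $\pi$. It enters at $s=\frac12$ with the value $(x_1(\frac34,t),0)$. Since $x_1$ vanishes on $(\frac34,1)$ for $t\ge\frac14$, the vector vanishes for $t\ge\frac34$. A full passage turns it by $\pi/2$, so $x_1(\frac14,t)=0$ for $t>\frac12$. Hence $x_1$ also vanishes on $(0,\frac14)$ for $t\ge\frac34$.

Third, a string with one reflecting and one transparent end corresponds to $c_1=c$, $c_2=-c$, $x_2(0,t)=x_1(0,t)$ and $x_1(l,t)=0$. Here $d=1$ and $T_*=2l/c$, which is the time at which the free system vanishes. No regular gain, however large, shortens it.

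\section{Conclusion}\label{sec5}
For the scalar transport equation with a reachable target, the least horizon, the least integrated gain and the infimal regret of an affine law that serves all initial states have been determined. For fully actuated systems, the least horizon with regular gains is (\ref{Tstar}). For underactuated systems this time remains a lower bound, but we do not claim that it is attained. The least gain and the least regret for systems are also left open.

\appendices
\section{Proof of Theorem \ref{Thm1}}
We prove, for model (\ref{model}) with any $d\ge1$, that
\begin{align}\label{lowN}
\|\cU_N(T)\|\ge e^{-\alpha}\quad\mbox{if $N$ is regular and $T<\tau$}.
\end{align}
There are three steps: (i) the outflow of a pure oscillation stays near its frequency; (ii) the outflow map is therefore not bounded below; (iii) the estimate follows.

(i) Complexify all spaces. This changes neither the norm of an operator nor its best lower bound. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb C^d$. For $k\ge1$ put $\omega_k=2\pi k/\tau$ and
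\begin{align*}
f_{kj}=\tau^{-1/2}e^{i\omega_k\xi}1_{(0,\tau)}e_j,\quad g_{kj}=e^{-i\omega_k\xi}\Phi f_{kj}.
\end{align*}
The $f_{kj}$ are orthonormal in $E$. The $g_{kj}$ are bounded in $\cH$, and
\begin{align*}
&\|W(h)g_{kj}-g_{kj}\|=\|e^{i\omega_kh}W(h)\Phi f_{kj}-\Phi f_{kj}\|\\
&\le\|W(h)\Phi-\Phi W(h)\|+\|\Phi\|\,\|e^{i\omega_kh}W(h)f_{kj}-f_{kj}\|\\
&\le\|W(h)\Phi-\Phi W(h)\|+\|\Phi\|\sqrt{2|h|/\tau}.
\end{align*}
By Lemma \ref{lem2}(c), this tends to zero with $h$, uniformly in $k$ and $j$. The Kolmogorov--Riesz theorem \cite[Theorem 4.26]{Brezis} states that a bounded family in $L^2(\R)$ with this property is relatively compact after restriction to a bounded interval.

Write $kT/\tau=n_k+\theta_k$, where $n_k$ is an integer and $0\le\theta_k<1$. On $(0,T)$, the functions
\begin{align*}
e^{-2\pi in_k\xi/T}\Phi f_{kj}=e^{2\pi i\theta_k\xi/T}g_{kj}
\end{align*}
also lie in a compact subset of $\cH(0,T)$, because $(\theta,g)\mapsto e^{2\pi i\theta\xi/T}g$ is continuous. Fourier partial sums converge uniformly on compact subsets of $\cH(0,T)$. So for each $\varepsilon>0$ there is an integer $L$, independent of $k$ and $j$, such that $P_{(0,T)}\Phi f_{kj}$ is within $\varepsilon$ of the span of
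\begin{align}\label{modes}
e^{2\pi i\nu\xi/T}1_{(0,T)}e_{j'},\quad1\le j'\le d,
\end{align}
over the integers $\nu$ with $|\nu-n_k|\le L$.

(ii) Suppose that $\|P_{(0,T)}\Phi f\|\ge\gamma\|f\|$ on $E$, with $\gamma\ge0$. Let $F_m$ be the span of the $f_{kj}$ with $k\le m$. Let $G_m$ be the span of (\ref{modes}) with $-L\le\nu\le mT/\tau+L$, and let $\Pi_m$ be the orthogonal projection onto $G_m$. Then
\begin{align*}
\dim F_m=dm,\quad\dim G_m\le d(mT/\tau+2L+1).
\end{align*}
Consider $(\mathrm{Id}-\Pi_m)P_{(0,T)}\Phi$ on $F_m$. By (i), its squared Hilbert--Schmidt norm is at most $dm\varepsilon^2$. It is bounded below by $\gamma$ on the kernel of $\Pi_mP_{(0,T)}\Phi|_{F_m}$, whose dimension is at least $\dim F_m-\dim G_m$. Summing over an orthonormal basis of that kernel gives
\begin{align*}
\gamma^2d\,[m(1-T/\tau)-2L-1]\le dm\varepsilon^2.
\end{align*}
Let $m\to\infty$ and then $\varepsilon\to0$. Since $T<\tau$, we obtain $\gamma=0$.

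(iii) By (ii), there are unit vectors $f\in E$ for which $\|P_{(0,T)}\Phi f\|$ is arbitrarily small. Now (\ref{split}) and Lemma \ref{lem2}(b) give (\ref{lowN}), and (\ref{scale}) gives (\ref{low}). If $N=-k(t)\mathrm{Id}$ with $k\ge0$, then $\cU_N(T)=e^{-\alpha}S(T)$, whose norm is $e^{-\alpha}$. Finally, $K=0$ gives $U_K(T)=0$ for $T\ge l/c$, so the last claim follows from Lemma \ref{lem1}.
\hfill$\Box$

\section{Proof of Theorem \ref{Thm2}}
We work with model (\ref{model}) for any $d\ge1$ and $T<\tau$. By (\ref{split}),
\begin{align}\label{incl}
\cU_N(T)=0\quad\Longleftrightarrow\quad\Phi E\subset\cH(0,T).
\end{align}
Step (i) proves the bound, and step (ii) constructs the gain. The theorem then follows from (\ref{scale}) and Lemma \ref{lem1}.

(i) Suppose that $\cU_N(T)=0$ and $\alpha<\pi$. By (\ref{incl}), the operators $L_\lambda=(1-\lambda)\mathrm{Id}+\lambda\Phi$, $0\le\lambda\le1$, map $E$ into $E$. For a unit vector $f\in E$, put $s_0=1-\lambda$ and $s_1=\lambda\|\Phi f\|$. Lemma \ref{lem2}(b) gives
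\begin{align*}
\|L_\lambda f\|^2&\ge s_0^2+s_1^2+2s_0s_1\cos\alpha\\
&=(s_0+s_1)^2\cos^2\tfrac\alpha2+(s_0-s_1)^2\sin^2\tfrac\alpha2\\
&\ge e^{-2\alpha}\cos^2\tfrac\alpha2>0.
\end{align*}
Thus $\|L_\lambda^{-1}\|$ has a bound independent of $\lambda$ whenever $L_\lambda$ is invertible on $E$. Starting from $L_0=\mathrm{Id}$, the Neumann series extends invertibility to $\lambda=1$ in steps of fixed length. Hence $\Phi E=E$, which contradicts (\ref{incl}) because $T<\tau$.

(ii) Choose $\delta>0$ with $M(T-2\delta)>\pi$, and set
\begin{align*}
I_0=(T-\delta,T),\quad I_1=(\tau,\tau+\delta),\quad I_2=(T,\tau+\delta).
\end{align*}
For $j=1,2$, let $\chi_j$ be the increasing affine map of $I_0$ onto $I_j$, and define operators on $\cH$ by
\begin{align*}
Z_jf=\sqrt{\chi_j'}\;1_{I_0}\,(f\circ\chi_j),\quad\Omega_j=Z_j-Z_j^*.
\end{align*}
The operator $Z_j$ maps $\cH(I_j)$ unitarily onto $\cH(I_0)$ and vanishes on the orthogonal complement of $\cH(I_j)$. Since $I_0\cap I_j=\emptyset$, we have $\Omega_j^2=-P_{I_0}-P_{I_j}$ and $\|\Omega_j\|=1$. Therefore
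\begin{align*}
e^{\pi\Omega_j/2}=\Omega_j+\mathrm{Id}-P_{I_0}-P_{I_j}
\end{align*}
exchanges $\cH(I_0)$ with $\cH(I_j)$ and leaves functions unchanged outside $I_0\cup I_j$.

Take continuous functions $\rho_1,\rho_2$ with values in $[0,M]$, supported in $[\delta,T/2]$ and $[T/2,T-\delta]$ respectively, each with integral $\pi/2$. Define
\begin{align*}
N(t)=W(-t)[\rho_1(t)\Omega_1+\rho_2(t)\Omega_2]W(t)|_E.
\end{align*}
For $\delta\le t\le T-\delta$, the intervals $I_0,I_1,I_2$ lie in $(t,t+\tau)$. So $N(t)$ maps $E$ into $E$, and $\hat N(t)=\rho_1(t)\Omega_1+\rho_2(t)\Omega_2$. This gain is skew-adjoint and strongly continuous, with $\|N(t)\|=\rho_1(t)+\rho_2(t)\le M$ and $\alpha=\pi$. Its propagator is
\begin{align*}
\Phi=e^{\pi\Omega_2/2}e^{\pi\Omega_1/2}.
\end{align*}
Every $f\in E$ vanishes on $I_1$. Hence $e^{\pi\Omega_1/2}f$ vanishes on $I_0$, and $\Phi f$ vanishes on $I_2$. Both functions lie in $\cH(0,\tau+\delta)$. Thus $\Phi f\in\cH(0,T)$, and $\cU_N(T)=0$ by (\ref{incl}).
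\hfill$\Box$

\section{Proof of Theorem \ref{Thm3}}
There are four steps: (i) reduction to $\phi=\eta=0$; (ii) calculation of the optimal cost; (iii) the lower bound; (iv) the matching upper bound.

(i) For a pair $w=(x,u)$, let $J_0(w)$ be the first term of (\ref{cost}). Under (\ref{con}), $J-J_0$ is constant. A pair satisfying (\ref{sys}) and (\ref{con}) is optimal exactly when it is $J_0$-orthogonal to all solution pairs with zero initial, boundary and final data. So the optimal pair is $w^0+w^*(\varphi)$. Here $w^0=(x^0,u^0)$ is optimal for the data $(0,\phi,\eta)$, and $w^*(\varphi)$ is optimal for $(\varphi,0,0)$ and linear in $\varphi$.

A feasible law produces $w^v+w^K(\varphi)$, where $w^v$ is its response to $\varphi=0$ and $w^K(\varphi)$ is linear in $\varphi$, with zero boundary and final data. If the regret is finite, these pairs are square integrable, and orthogonality gives
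\begin{align*}
J-J^*=J_0\big(w^v-w^0+w^K(\varphi)-w^*(\varphi)\big).
\end{align*}
Replacing $\varphi$ by large multiples shows that $R(K,v)\ge R_0(K)$, where
\begin{align*}
R_0(K)&=\sup_{\|\varphi\|=1}J_0\big(w^K(\varphi)-w^*(\varphi)\big)\\
&=\sup_{\|\varphi\|=1}\big[J_0(w^K(\varphi))-J_0(w^*(\varphi))\big].
\end{align*}
Equality holds for $v=u^0-Kx^0$. It remains to minimize $R_0(K)$ subject to $U_K(T)=0$, with $\phi=\eta=0$. After a unitary rescaling of $z$, we may take $c=1$ and $l=\tau$.

(ii) Put $\beta=b^2/r$. The definitions of $\sigma$ and $\kappa$ give
\begin{align*}
&\sigma'=\kappa+a\sigma,\quad\kappa'=q\beta\sigma-a\kappa,\\
&\kappa^2+2a\sigma\kappa-q\beta\sigma^2=1.
\end{align*}
Hence $(\sigma/\kappa)'=\kappa^{-2}$ and $(\sigma\kappa)'=\kappa^2+q\beta\sigma^2>0$. Define
\begin{align*}
g_0=\frac{q\sigma}{\kappa},\quad\Delta=\frac1{\beta\sigma\kappa},\quad g_\infty=g_0+\Delta.
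\end{align*}
Then $g_0$ is nondecreasing with $g_0(0)=0$, $\Delta$ is decreasing on $(0,\infty)$, and
\begin{align}\label{logd}
\beta g_0=a+\kappa'/\kappa,\quad\beta g_\infty=a+\sigma'/\sigma.
\end{align}
Since $\sigma''=\mu^2\sigma$ and $\kappa''=\mu^2\kappa$, both $g_0$ and $g_\infty$ solve $g'=q+2ag-\beta g^2$.

For almost every $\xi$, the functions $X_\xi(t)=x(\xi-t,t)$ and $u_\xi(t)=u(\xi-t,t)$ satisfy $\dot X_\xi=aX_\xi+bu_\xi$ while the characteristic is in the domain. By Fubini's theorem, $2J_0$ is the integral over $\xi$ of the costs $\int(qX_\xi^2+ru_\xi^2)dt$. For $g\in\{g_0,g_\infty\}$ and $t<\theta$,
\begin{align}\label{square}
qX_\xi^2+ru_\xi^2=r\tilde u^2-\frac d{dt}\big[g(\theta-t)X_\xi^2\big],
\end{align}
where $\tilde u=u_\xi+\frac brg(\theta-t)X_\xi$. For $g=g_0$, (\ref{logd}) gives
\begin{align*}
\frac d{dt}\frac{X_\xi(t)}{\kappa(\theta-t)}=\frac{b\tilde u(t)}{\kappa(\theta-t)}.
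\end{align*}
Let $0<\xi<\tau$ and $0<\theta\le\min\{\xi,T\}$. Integrate both identities over $(0,\theta)$, and use the Cauchy--Schwarz inequality with $\int_0^\theta\kappa^{-2}=\sigma(\theta)/\kappa(\theta)$. This yields
\begin{align}\label{key}
\int_0^\theta(qX_\xi^2+ru_\xi^2)dt\ge{}&g_0(\theta)\varphi^2(\xi)\no\\
&+\Delta(\theta)\big[\varphi(\xi)-\kappa(\theta)X_\xi(\theta)\big]^2.
\end{align}
For any prescribed $X_\xi(\theta)$, equality holds when $\tilde u$ is the appropriate multiple of $1/\kappa(\theta-t)$.

Let $T\ge\tau$. Then (\ref{key}) with $\theta=\xi$ gives $2J_0\ge\int_0^\tau g_0\varphi^2d\xi$. The law $u=-\frac brg_0(z)x$ attains this value. It keeps $X_\xi=0$ for $\xi>\tau$, and so it gives $x(\cdot,T)=0$. This proves the theorem for $T\ge\tau$.

Let $T<\tau$ from now on. A characteristic with $\xi<T$ leaves the domain at time $\xi$ with a free value. One with $T<\xi<\tau$ must end at zero at time $T$. One with $\xi>\tau$ starts at zero and needs no input. By (\ref{key}) and its equality case,
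\begin{align}\label{opt}
2J_0(w^*(\varphi))=\int_0^Tg_0\varphi^2d\xi+g_\infty(T)\int_T^\tau\varphi^2d\xi.
\end{align}
We must show that $\inf2R_0(K)=\Delta(T)$.

(iii) Let $U_K(T)=0$. For the closed loop, define $Y:E\to\cH(0,T)$ by
\begin{align*}
(Y\varphi)(\xi)=\kappa(\xi)X_\xi(\xi)=\kappa(\xi)e^{a\xi}(\Phi\varphi)(\xi).
\end{align*}
The second equality follows from (\ref{scale}) and Lemma \ref{lem2}(a), since $(\Phi(t)\varphi)(\xi)$ is constant for $t\ge\xi$. The operator $Y$ is bounded, and it is injective by (\ref{incl}) and Lemma \ref{lem2}(b).

Take $\varphi\in\cH(0,T)$. Apply (\ref{key}) with $\theta=\xi<T$, discard the nonnegative costs of the other characteristics, and subtract (\ref{opt}). As $\Delta$ is decreasing,
\begin{align*}
\Delta(T)\|\varphi-Y\varphi\|^2\le2R_0(K)\|\varphi\|^2.
\end{align*}
If $2R_0(K)<\Delta(T)$, the Neumann series shows that $Y$ maps $\cH(0,T)$ onto itself. A nonzero element of $\cH(T,\tau)$ then has the same image as some element of $\cH(0,T)$, which contradicts injectivity. Hence $2R_0(K)\ge\Delta(T)$.

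(iv) Fix $0<\delta<T$. For $t<T-\delta$, use
\begin{align*}
u(z,t)=-\frac br\,x(z,t)\times\left\{\aligned
&g_0(z),&&z+t<T-\delta,\\
&g_\infty(T-t),&&z+t\ge T-\delta.
\endaligned\right.
\end{align*}
On $[T-\delta,T]$, use the gain of Theorem \ref{Thm2} for the horizon $\delta$, with $M=4/\delta$. The resulting gain $K$ is bounded, and $U_K(T)=0$.

By (\ref{square}), a characteristic with $\xi<T-\delta$ costs $g_0(\xi)\varphi^2(\xi)$. One with $T-\delta<\xi<\tau$ costs at most $g_\infty(T)\varphi^2(\xi)$ up to time $T-\delta$, and until then (\ref{logd}) gives
\begin{align*}
X_\xi(t)=\varphi(\xi)\sigma(T-t)/\sigma(T).
\end{align*}
Those with $\xi>\tau$ remain at zero until time $T-\delta$. Thus $\|x(\cdot,T-\delta)\|\le\sigma(\delta)\|\varphi\|/\sigma(T)$.

On $[T-\delta,T]$ the gain is skew-adjoint, so Lemma \ref{lem2} gives $\|x(\cdot,t)\|\le e^{|a|\delta}\|x(\cdot,T-\delta)\|$. This interval therefore adds at most
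\begin{align*}
\delta\Big(q+\frac{16r}{b^2\delta^2}\Big)e^{2|a|\delta}\frac{\sigma^2(\delta)}{\sigma^2(T)}\|\varphi\|^2=O(\delta)\|\varphi\|^2
\end{align*}
to $2J_0$. Subtracting (\ref{opt}) and using that $g_0$ is nondecreasing, we obtain
\begin{align*}
2R_0(K)\le g_\infty(T)-g_0(T-\delta)+O(\delta).
\end{align*}
The right side tends to $\Delta(T)$ as $\delta\to0$.
\hfill$\Box$

\section{Proof of Theorem \ref{Thm4}}
If $d=0$, reversing time in (\ref{vec}) gives a system of the same type with boundary matrix $Q^{-1}$. The free evolution is then a group. In the frame moving with this group, the closed loop is a linear differential equation with an integrable operator coefficient. Hence $U_K(T)$ is invertible for every gain.

Let $d\ge1$. In the $i$th component, use the travel time $s$ to the outflow end as the space variable. Then $\Lambda\partial_z$ becomes the operator
\begin{align*}
D(\tau_1,\dots,\tau_n;Q):f\mapsto f'\quad\mbox{on }\textstyle\prod_iL^2(0,\tau_i).
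\end{align*}
Its domain consists of the $H^1$ functions with $(f_i(\tau_i))_i=Qf(0)$. For two such operators, write $D_1\sim D_2$ if a bounded invertible map $V$ takes the domain of $D_1$ onto that of $D_2$ and $D_2V-VD_1$ is bounded in $L^2$. This is an equivalence relation. Steps (i) and (ii) give two operations that preserve it, step (iii) reaches model (\ref{model}), and step (iv) concludes.

(i) \emph{$Q$ may be replaced by any $n\times n$ matrix $Q'$ of the same rank.} By transitivity, it suffices to treat $Q={\rm diag}(\mathrm{Id}_{n-d},0)$. Write $Q'=G_1QG_0^{-1}$ with $G_0,G_1$ invertible. Since $d\ge1$, changing the sign of the last column of $G_0$ or $G_1$ does not change this product. So both determinants may be taken positive.

Let $h=\frac13\min_i\tau_i$. For $j=0,1$, choose a $C^1$ path $G_j(s)$, $0\le s\le h$, of invertible matrices from $G_j$ to $\mathrm{Id}$. Define $\tilde f=Vf$ by
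\begin{align*}
(\tilde f_i(s))_i&=G_0(s)(f_i(s))_i,\\
(\tilde f_i(\tau_i-s))_i&=G_1(s)(f_i(\tau_i-s))_i
\end{align*}
for $0\le s\le h$, and by $\tilde f_i=f_i$ on $(h,\tau_i-h)$. Both $V$ and $V^{-1}$ are bounded in $L^2$ and preserve $H^1$. The condition $(f_i(\tau_i))_i=Qf(0)$ is equivalent to $(\tilde f_i(\tau_i))_i=Q'\tilde f(0)$. By the product rule, $(Vf)'-Vf'$ consists of $G_0'$ and $-G_1'$ applied to values of $f$, so it is bounded in $L^2$.

(ii) \emph{An interval may be cut in two.} For $0<s_0<\tau_i$, keep $f_i|_{(0,s_0)}$ as the $i$th component and take $f_i(s_0+\cdot)$ as component $n+1$. Continuity at $s_0$ becomes a boundary condition. This is a unitary equivalence, and the new boundary matrix is ${\rm diag}(Q,1)$ with rows $i$ and $n+1$ exchanged. The total length and the dimension $d$ of the kernel are unchanged. The same is true when components are renumbered.

(iii) Partition $(0,dT_*)$ in two ways: into intervals of lengths $\tau_1,\dots,\tau_n$, and into $d$ intervals of length $T_*$. By (ii), both $D(\tau_1,\dots,\tau_n;Q)$ and the operator $D_*=D(T_*,\dots,T_*;0)$ with $d$ components can be cut along the common refinement. The resulting operators have the same interval lengths, and both boundary matrices have kernels of dimension $d$. By (i), they are equivalent.

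Consequently, there are a bounded invertible $V:H^n\to\cH(0,T_*)$ and a bounded operator $N_0$ such that
\begin{align*}
V(\Lambda\partial_z+A)V^{-1}=D_*+N_0,
\end{align*}
with equality of domains.

(iv) Under $u=K(t)x$, the function $y=Vx$ solves (\ref{model}) with $\tau=T_*$ and
\begin{align*}
N(t)=N_0+VBK(t)V^{-1}.
\end{align*}
Hence $U_K(T)=V^{-1}\cU_N(T)V$. If $K$ is regular, so is $N$, and (\ref{lowN}) proves (a). If $B$ is invertible, any gain $N$ is produced by
\begin{align*}
K(t)=B^{-1}V^{-1}[N(t)-N_0]V.
\end{align*}
The choice $N=0$ proves (b), and also (c) for $T\ge T_*$. For $T<T_*$, the gain in step (ii) of Appendix B proves (c).
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{AFFW} I. Aksikas, A. Fuxman, J. F. Forbes, and J. J. Winkin, ``LQ control design of a class of hyperbolic PDE systems: Application to fixed-bed reactor,'' \emph{Automatica}, vol. 45, pp. 1542--1548, 2009.
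\bibitem{HJZ} A. Hastir, B. Jacob, and H. Zwart, ``Riccati equations and LQ-optimal control for a class of hyperbolic PDEs,'' arXiv:2503.11602, 2025.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Optimal time for the controllability of linear hyperbolic systems in one-dimensional space,'' \emph{SIAM J. Control Optim.}, vol. 57, pp. 1127--1156, 2019.
\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive, and P. Shang, ``Boundary stabilization in finite time of one-dimensional linear hyperbolic balance laws with coefficients depending on time and space,'' arXiv:2004.12594, 2020.
\bibitem{HO22} L. Hu and G. Olive, ``Equivalent one-dimensional first-order linear hyperbolic systems and range of the minimal null control time with respect to the internal coupling matrix,'' \emph{J. Differential Equations}, vol. 336, pp. 654--707, 2022.
\bibitem{survey} L. Hu and G. Olive, ``Control of 1D first-order linear hyperbolic systems: a brief survey,'' arXiv:2610.00139, 2026.
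\bibitem{HOint} L. Hu and G. Olive, ``The minimal control time for the exact controllability by internal controls of 1D linear hyperbolic balance laws,'' arXiv:2403.20113, 2024.
\bibitem{Zhang} C. Zhang, ``Finite-time internal stabilization of a linear 1-D transport equation,'' \emph{Systems Control Lett.}, vol. 133, 104529, 2019.
\bibitem{CMP} D. Creutz, M. Mazo Jr., and C. Preda, ``Superstability and finite time extinction for $C_0$-semigroups,'' arXiv:0907.4812, 2009.
\bibitem{KL} I. Kmit and N. Lyul'ko, ``Perturbations of superstable linear hyperbolic systems,'' arXiv:1605.04703, 2016.
\bibitem{XXZH} X. Xue, J. Xu, H. Zhang, and L. Hu, ``LQ optimal control of first-order hyperbolic PDE systems with final state constraints,'' arXiv:2402.04537, 2024.
\bibitem{LP} P. D. Lax and R. S. Phillips, \emph{Scattering Theory}. Academic Press, 1967.
\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117, pp. 37--52, 1967.
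\bibitem{RS} J. Ramanathan and T. Steger, ``Incompleteness of sparse coherent states,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 2, pp. 148--153, 1995.
\bibitem{Schaffer} J. J. Sch\"affer, ``On Floquet's theorem in Hilbert spaces,'' \emph{Bull. Amer. Math. Soc.}, vol. 70, pp. 243--245, 1964.
\bibitem{MN} P. C. Moan and J. Niesen, ``Convergence of the Magnus series,'' \emph{Found. Comput. Math.}, vol. 8, pp. 291--301, 2008.
\bibitem{Pierrat} R. Pierrat \emph{et al.}, ``Invariance property of wave scattering through disordered media,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 111, pp. 17765--17770, 2014.
\bibitem{YF} M. F. Yanik and S. Fan, ``Stopping light all optically,'' \emph{Phys. Rev. Lett.}, vol. 92, 083901, 2004.
\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.
\end{thebibliography}
\end{document}
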